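# Gradients at Random Inputs Do Not Reveal a One-Hidden-Layer ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Input gradients of trained networks are released as explanations and used as extra supervision in distillation. It is therefore important to know how much they help a learner. For one-hidden-layer ReLU networks on Gaussian inputs, learning is hard from random function values and easy from chosen queries. The intermediate case, random inputs labeled with both values and gradients, has to our knowledge remained open. We show that it is hard. Assuming learning with errors (LWE) with a polynomial modulus, we construct polynomial-size networks with bounded weights whose values and gradients at Gaussian inputs are indistinguishable from labels drawn independently of the inputs. No noise is added to the labels, and they may have any prescribed polynomial number of bits. Consequently, no efficient learner can predict the value of the network, or even an ascent direction, at a fresh input. Against statistical query algorithms the result is unconditional.

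## 1 Introduction

Gradient information is now a common form of supervision. Sobolev training (Czarnecki et al., 2017) and Jacobian matching (Srinivas & Fleuret, 2018) fit a student to the input gradients of a teacher as well as to its outputs. Saliency maps (Simonyan et al., 2014) give the same information to the users of a deployed model. Such labels can be very revealing: Milli et al. (2019) recover a one-hidden-layer ReLU network with linearly independent weights from a nearly linear number of gradients at *chosen* inputs.

In distillation, and in a log of past explanations, the inputs are instead *random*. Learning a one-hidden-layer network from its values at Gaussian inputs is hard (Song et al., 2021; Li et al., 2025). However, these hardness results hide a low-dimensional subspace on which the network depends, and every gradient lies in that subspace. They say nothing about a learner who also sees gradients. This leads to the following question.

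> *Can one-hidden-layer ReLU networks be learned in polynomial time from Gaussian inputs labeled with their values and gradients?*

**Technical Contributions.** We answer this question in the negative.

- Under LWE, we construct one-hidden-layer ReLU networks that are pseudorandom *together with their gradients* at Gaussian inputs (Theorem 3.2). This rules out efficient learning with any hypothesis class (Corollary 3.1).
- The labels are deterministic and can have any polynomial number of bits, fixed before the network is chosen. The LWE modulus remains polynomial.
- For statistical query algorithms, we prove the same indistinguishability with no assumption.
- The main step is a reduction that simulates gradient labels without knowing the weights of which they are linear combinations (Theorem 3.1).

**Related Work.** Statistical query lower bounds for one hidden layer were proved by Song et al. (2017), Goel et al. (2020) and Diakonikolas et al. (2020). The closest results to ours are those of Song et al. (2021) and Li et al. (2025), who derive hardness from lattice problems for noisy function values. Their targets depend on a single direction, which one nonzero gradient reveals. Daniely & Vardi (2021) and Chen et al. (2022) prove hardness under Gaussian inputs using a second hidden layer. On the positive side, Chen et al. (2021) learn arbitrary one-hidden-layer ReLU networks in polynomial time from chosen queries.

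We use several existing ideas. Matching Gaussian moments is a standard way to hide a direction (Diakonikolas et al., 2017). In lattice cryptography, non-Gaussian combinations of a secret basis leak it (Nguyen & Regev, 2006), whereas Gaussian combinations do not (Gentry et al., 2008). Rejection sampling on LWE-type samples and the passage to continuous samples appear in Bruna et al. (2021) and Gupte et al. (2022). We iterate a small pseudorandom stretch in the manner of Blum & Micali (1984), and we replace noise by rounding as in Banerjee et al. (2012).

## 2 Gradient-Labeled Samples and Pseudorandomness

This section defines the learning problem, two notions of indistinguishability, and our hardness assumption.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(u)=\exp(2\pi i u)$. The Euclidean norm is $\|\cdot\|$. Truncation to $b$ binary places is $\lfloor y\rfloor_b=2^{-b}\lfloor 2^by\rfloor$, applied entrywise. A quantity is *negligible* if it is $n^{-\omega(1)}$, where $n$ is the security parameter. Adversaries are polynomial-size circuits. As usual, we describe reductions over the reals, with arithmetic and sampling carried out to sufficiently many (polynomially many) bits.

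**Networks.** Let $\mathcal F_{d,k}$ be the class of functions on $\mathbb R^d$ of the form
$$f(x)=\sum_{j=1}^k a_j\max\{0,\langle w_j,x\rangle-\tau_j\},\qquad \|w_j\|=1,\quad |a_j|\le 1,\quad |\tau_j|\le\sqrt d .$$
The bound on the weights matters. With superpolynomial slopes, one could confine all nonzero gradients to a set that the samples never hit.

**Definition 1 (Gradient-Labeled Samples).** Let $\mathcal S_b(f)$ be the law of
$$\big(x,\ \lfloor f(x)\rfloor_b,\ \lfloor\nabla f(x)\rfloor_b\big),\qquad x\sim N(0,I_d).$$
For $\kappa>0$, let $\mathcal N_{b,\kappa}$ be the law of $(x,\lfloor\xi_0\rfloor_b,\lfloor\kappa\xi'\rfloor_b)$, where $x,\xi'\sim N(0,I_d)$ and $\xi_0\sim N(0,1)$ are independent.

**Indistinguishability.** Consider distributions $\mathcal P_s,\mathcal Q_s$ that may depend on a random key $s$. The key is drawn once, and samples are independent given the key.

**Definition 2 (Indistinguishability).** The two distributions are *computationally indistinguishable* if every polynomial-size circuit, given polynomially many samples, distinguishes them with negligible advantage. They are *SQ-indistinguishable* if
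$$\sup_{g:\,|g|\le1}\ \mathbb E_s\big|\mathbb E_{\mathcal P_s}g-\mathbb E_{\mathcal Q_s}g\big|$$
is negligible, where $g$ ranges over all measurable functions of one sample.

**Assumption 1 (Binary-Secret LWE).** There are a polynomially bounded modulus $q\ge100n$ and a symmetric integer random variable $\nu$ with $\mathbb E\nu^2\le(q/20)^2$ such that the following holds. For a uniform key $s'\in\{0,1\}^n$, the samples $(\mathbf a,\langle \mathbf a,s'\rangle+\nu \bmod q)$, with $\mathbf a$ uniform in $\mathbb Z_q^n$, are computationally indistinguishable from uniform elements of $\mathbb Z_q^{n+1}$.

This assumption follows from the usual decision LWE assumption with polynomial modulus (Regev, 2009), by the reductions of Brakerski et al. (2013) and Micciancio (2018).

We write $\mathcal P\approx\mathcal Q$ to mean **both** that the distributions are SQ-indistinguishable unconditionally, and that they are computationally indistinguishable under Assumption 1.

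**Problem of Interest.** A learner receives samples from $\mathcal S_b(f)$ for an unknown $f\in\mathcal F_{d,k}$, where $b$ is a fixed polynomial in $d$. With probability at least $2/3$, it must output an efficiently computable $h$ with $\mathbb E_x(h(x)-f(x))^2\le0.01$. We ask whether $\mathrm{poly}(d,k)$ time suffices. Since extra bits can be discarded, we assume $b\ge d$.

## 3 Theoretical Analysis

**Theoretical Analysis Overview.** In Subsection 3.1, we build a network on a secret orthogonal basis. Its labels have Gaussian moments, so the labels alone say almost nothing about the secret. In Subsection 3.2, we show that adding a small multiple of these labels to Gaussian noise is indistinguishable from slightly increasing the noise, even when the inputs are visible. In Subsection 3.3, we repeat this step with independent secrets until the original noise lies below the last bit of the labels. All proofs are in the supplementary material.

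**Setting.** Let $n$ be a sufficiently large power of two, let $\mathbb F$ be the field with $n$ elements, and put
$$d=n^2,\qquad \eta=n^{-8}.$$
Input coordinates are indexed by $(c,u)\in\mathbb F^2$, and those with the same $c$ form a *block*. We work first with inputs $z$ that are uniform on $\mathbb T^d$. Gaussian inputs enter at the end, through $z=nx\bmod 1$.

### 3.1 The Labels Alone Do Not Reveal the Weights

The construction has two ingredients. The first is a one-dimensional profile whose value and slope resemble independent Gaussians.

**Proposition 3.1.** *For every integer $t\ge1$, there are $\Lambda\ge1$ and a continuous, $1$-periodic, piecewise linear function $\Psi$ with $\Psi(0)=0$ such that the following holds. With $\psi=\Psi'/\Lambda$ and $\theta$ uniform on $\mathbb T$, the pair $(\Psi(\theta),\psi(\theta))$ has the same moments as $N(0,I_2)$ up to total degree $t$.*

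Fix one such profile for each $t$. From now on, $t=t(n)$ is the largest integer $t\le\sqrt n/4$ for which each of the following is at most $n$: the constant $\Lambda$, the number of linear pieces per period, and the total variations of $\Psi$ and $\psi$ on $\mathbb T$. Every fixed $t$ qualifies for large $n$, so $t(n)\to\infty$ and $n^{-t}$ is negligible. Since $\Psi$ and $\psi$ have mean zero, we also have $|\Psi|,|\psi|\le n$.

The second ingredient is an orthogonal basis in which any few vectors remain independent inside every block. It is built from the sequences of Gold (1968). With $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ the trace, define the $d\times d$ matrix
$$H_{(\alpha,\beta),(c,u)}=(-1)^{\mathrm{Tr}(\alpha u+\beta(u^3+c))}.$$

**Proposition 3.2.** *We have $HH^\top=dI$. Moreover, if $\mathbf k\in\mathbb Z^d$ has between $1$ and $\sqrt n/2$ nonzero entries, then $H^\top \mathbf k$ has a nonzero entry in every block.*

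The key is a uniform vector $s\in\{\pm1\}^{\mathbb F}$. Let $D_s$ be the diagonal matrix that multiplies block $c$ by $s_c$. For $z\in\mathbb T^d$, let $\theta=HD_sz\in\mathbb T^d$ and define
$$G_s(z)=\frac1{\sqrt d}\sum_{j}\Psi(\theta_j),\qquad
J_s(z)=\Big(G_s(z),\frac{\nabla G_s(z)}{\Lambda}\Big)=\frac1{\sqrt d}\Big(\sum_j\Psi(\theta_j),\ D_sH^\top\psi(\theta)\Big),\tag{1}$$
where $\psi$ acts entrywise. Thus $J_s(z)\in\mathbb R^{d+1}$ is the normalized label of $z$. Since $HD_s$ is a nonsingular integer matrix, $\theta$ is uniform when $z$ is uniform.

**Proposition 3.3.** *Let $z$ be uniform and let $\xi\sim N(0,I_{d+1})$ be independent of it. For every $s$, the law of $\eta J_s(z)+\xi$ is within total variation distance $n^{-t}$ of $N(0,(1+\eta^2)I_{d+1})$.*

Appendix A shows what leaks when the basis is incomplete or the profile is an ordinary triangle wave.

### 3.2 A Weak Network Is Indistinguishable from Additional Noise

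We now reveal the input as well. Let $\mathcal P_s$ be the law of $(z,\ \eta J_s(z)+\xi)$, and let $\mathcal Q$ be the law of $(z,\ \sqrt{1+\eta^2}\,\xi)$.

**Theorem 3.1.** $\mathcal P_s\approx\mathcal Q$.

**Interpretation of Theorem 3.1.** A reduction cannot compute the gradient in (1), because that requires the secret weights. Our reduction draws the label first and then generates an input that is correctly correlated with it.

The required correlation is a Fourier series in $\theta$. Its constant term is essentially independent of the key, by Proposition 3.3. Because $\eta$ is small, only frequencies with few nonzero entries matter in the rest. By Proposition 3.2, each such frequency involves every bit of the key, which allows it to be simulated from a single LWE sample.

### 3.3 Many Weak Networks Make the Noise Unnecessary

Theorem 3.1 turns Gaussian noise into pseudorandom noise of slightly larger variance. That noise can in turn hide a second, slightly stronger network with a fresh key. Polynomially many repetitions give an exponential increase, and hence our main result.

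**Theorem 3.2.** *Let $b=b(d)\ge d$ be a polynomially bounded integer. For every sufficiently large $d$ that is a power of four, there are $\kappa\in[1,d]$ and a distribution over networks $f\in\mathcal F_{d,k}$, with $k=O(b\,d^{11})$, such that*
$$\mathcal S_b(f)\approx\mathcal N_{b,\kappa}.$$

**Corollary 3.1.** *Suppose Assumption 1 holds, and draw $f$ as in Theorem 3.2. Let a polynomial-size circuit receive samples from $\mathcal S_b(f)$ and a fresh input $x\sim N(0,I_d)$, and output a number $h$ and a unit vector $w$. Then, up to negligible terms,*
$$\Pr\big[|h-f(x)|\le\tfrac12\big]\le0.39,\qquad \Pr\big[\langle w,\nabla f(x)\rangle>0\big]\le\tfrac12 .$$
*In particular, the Problem of Interest has no polynomial-time solution.*

**Interpretation of Theorem 3.2.** A ReLU network is affine near almost every input, so its value and gradient describe it completely in a neighborhood of each sample. The theorem shows that an efficient learner cannot combine these local descriptions. For example, a surrogate model trained on them predicts the sign of a partial derivative of $f$ no better than a coin.

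The unconditional part applies to any algorithm that makes polynomially many statistical queries (Kearns, 1998) with inverse-polynomial tolerance. By Markov's inequality and a union bound, answering every query according to $\mathcal N_{b,\kappa}$ is valid except with negligible probability, and these answers do not depend on $f$. This covers gradient descent on a Jacobian matching loss, for any student, when its updates are bounded expectations computed to that tolerance.

## 4 Conclusion

We have shown that, under LWE, gradient labels at Gaussian inputs do not make one-hidden-layer ReLU networks efficiently learnable. Two questions remain. First, the width of our networks grows linearly with the number of label bits, so the result does not cover labels of infinite precision. Second, our lower bound is superpolynomial, and we do not know whether it can be made exponential.

---

# Supplementary Material

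**Contents Summary**

- Section A: An example illustrating the need for both ingredients.
- Section B: Proofs of Propositions 3.1, 3.2 and 3.3.
- Section C: Proofs of Theorem 3.1, Theorem 3.2 and Corollary 3.1.
- Section D: Auxiliary lemmas.

## A An Example Illustrating the Need for Both Ingredients

Suppose the sum in (1) used only some rows of $HD_s$. The covariance of the gradient would then be proportional to the projection onto their span, which a learner can estimate. Using a complete orthogonal basis makes the covariance independent of $s$.

This alone is not enough. Let $\Psi$ be a triangle wave, so that $\psi(\theta)$ is a uniform sign, with fourth cumulant $-2$. Take four distinct coordinates $(c_l,u_l)$ for which the vectors $(u_l,u_l^3+c_l)$ sum to zero. The product of the corresponding entries of $J_s$ has expectation $-\frac2d\,s_{c_1}s_{c_2}s_{c_3}s_{c_4}$. Thus the labels leak parities of the key, even when the inputs are ignored. Proposition 3.1 removes such leaks at every order up to $t$.

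## B Proofs in Subsection 3.1

### B.1 Proof of Proposition 3.1

We use the theorem of Seymour & Zaslavsky (1984): *if $\mu$ is a probability measure of full support on a path-connected space, and $F$ is a continuous, $\mu$-integrable map into $\mathbb R^m$, then there are finitely many points over which the unweighted average of $F$ equals $\int F\,d\mu$.*

Apply it to the density $ve^{-v^2/2}$ on $(0,\infty)$. We obtain $v_1,\dots,v_K>0$ such that
$$\frac1K\sum_{j=1}^Kv_j^{\,p}=\int_0^\infty v^{p+1}e^{-v^2/2}\,dv=\sqrt{\pi/2}\;\mathbb E|\gamma|^{p+1},\qquad p=-1,0,\dots,t+1,\tag{2}$$
where $\gamma\sim N(0,1)$.

For each ordered pair $(j,l)$, form a cycle that starts at $0$, rises to $v_l$, falls to $-v_l$, and returns to $0$, always with slope $\pm v_j$. It has length $4v_l/v_j$. Concatenate the $K^2$ cycles and repeat them periodically, obtaining a function $\Phi$. By (2), its period is
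$$\Lambda=4\Big(\sum_lv_l\Big)\Big(\sum_jv_j^{-1}\Big)=2\pi K^2 .$$
Set $\Psi(\theta)=\Phi(\Lambda\theta)$, so that $\psi(\theta)=\Phi'(\Lambda\theta)$.

A uniform $\theta$ falls in cycle $(j,l)$ with probability proportional to $v_l\cdot v_j^{-1}$, so $j$ and $l$ are independent. Within that cycle, the value is uniform on $[-v_l,v_l]$, and the sign of the slope is uniform and independent of the value. Hence $\Psi(\theta)$ and $\psi(\theta)$ are independent and symmetric. For even $p\le t$, equation (2) gives
$$\mathbb E\psi^p=\frac{\sum_jv_j^{p-1}}{\sum_jv_j^{-1}}=\mathbb E\gamma^p,\qquad
\mathbb E\Psi^p=\frac{\sum_lv_l^{p+1}}{(p+1)\sum_lv_l}=\frac{\mathbb E\gamma^{p+2}}{p+1}=\mathbb E\gamma^p .$$
Odd moments vanish, and mixed moments factor by independence. ∎

### B.2 Proof of Proposition 3.2

The map $(c,u)\mapsto(u,u^3+c)$ is a bijection of $\mathbb F^2$. Hence $H$ is the character table of the additive group $\mathbb F^2$ with its columns permuted, and $HH^\top=dI$.

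Fix a block. The restrictions of two distinct rows to this block have inner product $\pm S$, where
$$S=\sum_{u\in\mathbb F}(-1)^{\mathrm{Tr}(\alpha u+\beta u^3)}$$
for some $(\alpha,\beta)\ne(0,0)$. If $\beta=0$, then $S=0$. Otherwise, write the second summation variable in $S^2$ as $u+h$, and use $\mathrm{Tr}(\beta uh^2)=\mathrm{Tr}(\beta^2u^2h^4)$. This gives
$$S^2=\sum_{h}(-1)^{\mathrm{Tr}(\alpha h+\beta h^3)}\sum_u(-1)^{\mathrm{Tr}(u^2(\beta h+\beta^2h^4))}.$$
Squaring permutes $\mathbb F$, so the inner sum vanishes unless $\beta h+\beta^2h^4=0$. This equation has at most four roots, and therefore $|S|\le2\sqrt n$.

The Gram matrix of any $r\le\sqrt n/2$ restricted rows thus has diagonal entries $n$ and absolute off-diagonal row sums at most $2(r-1)\sqrt n<n$. It is nonsingular, so these restricted rows are linearly independent. The restriction of $H^\top\mathbf k$ to the block is a nontrivial combination of such rows, and is therefore nonzero. ∎

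### B.3 Proof of Proposition 3.3

The pairs $(\Psi(\theta_j),\psi(\theta_j))$ are independent. By (1), $J=J_s(z)$ is their image under a linear map with orthonormal rows. Hence $J$ has the same moments up to degree $t$ as $J^*\sim N(0,I_{d+1})$.

Let $\varphi$ be the density of $\xi$. For $v\in\mathbb R^{d+1}$, the generating function of the Hermite polynomials gives
$$\frac{\varphi(y-\eta v)}{\varphi(y)}=\sum_{\ell\ge0}\eta^\ell h_\ell(y,v),\qquad h_\ell(y,v)=\frac{\|v\|^\ell}{\ell!}\,\mathrm{He}_\ell\Big(\frac{\langle y,v\rangle}{\|v\|}\Big).$$
Here $h_\ell$ is a homogeneous polynomial of degree $\ell$ in $v$, and $\int|h_\ell(y,v)|\varphi(y)\,dy\le\|v\|^\ell/\sqrt{\ell!}$.

Average this expansion over $v=J$ and over $v=J^*$. The terms with $\ell\le t$ agree, so the densities of $\eta J+\xi$ and $\eta J^*+\xi$ have $L^1$ distance at most
$$\sum_{\ell>t}\eta^\ell\,\frac{\mathbb E\|J\|^\ell+\mathbb E\|J^*\|^\ell}{\sqrt{\ell!}} .$$
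We have $\|J\|\le2n^2$. For $\ell\ge2$, Jensen's inequality gives
$$\mathbb E\|J^*\|^\ell\le(d+1)^{\ell/2}\,\mathbb E|\gamma|^\ell\le(2d+2)^{\ell/2}\sqrt{\ell!}.$$
The sum is therefore at most $2\sum_{\ell>t}(2n^{-6})^\ell\le n^{-t}$. ∎

## C Proofs in Subsections 3.2 and 3.3

### C.1 Proof of Theorem 3.1

We need one definition and two lemmas. For $A\subseteq\mathbb F$, write $\chi_A(s)=\prod_{c\in A}s_c$.

**Definition 3 (Representation).** An *$(M,r)$-representation* of a function $P(s,\theta)$ is an efficiently samplable random triple $(C,A,\mathbf k)$ such that
$$P(s,\theta)=\mathbb E\big[C\,\chi_A(s)\,e(\langle \mathbf k,\theta\rangle)\big]\quad\text{for all }s,\theta .$$
Here $C\in\mathbb C$ satisfies $|C|\le M$, and $\mathbf k\in\mathbb Z^d$ has at most $r$ nonzero entries. The sampler is not given $s$ or $\theta$.

The first lemma puts the density of $\mathcal P_s$ in this form. Let $\bar\varphi$ be the density of $N(0,(1+\eta^2)I_{d+1})$.

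**Lemma C.1.** *There are real functions $\Gamma_y(s,\theta)$, for $y\in\mathbb R^{d+1}$, with the following properties.*

1. *Given $y$, one can sample a $(1/2,2t)$-representation of $\Gamma_y$ in which $C=0$ whenever $\mathbf k=0$.*
2. *The law $\mathcal P'_s$ with density $\bar\varphi(y)\big(1+\Gamma_y(s,HD_sz)\big)$ is within negligible total variation distance of $\mathcal P_s$, uniformly in $s$.*

*Proof.* **Truncating the profile.** Let $\tilde\Psi$ and $\tilde\psi$ be the Fourier series of $\Psi$ and $\psi$ restricted to frequencies $0<|m|<2^n$. The constant coefficients are zero. By the bound on total variation, the $m$-th coefficients have modulus at most $n/(2\pi|m|)$.

Define $\tilde J(s,\theta)$ by the right-hand side of (1), with $\tilde\Psi,\tilde\psi$ in place of $\Psi,\psi$. Parseval's identity gives
$$\mathbb E_\theta\|J-\tilde J\|^2=\|\Psi-\tilde\Psi\|_2^2+d\,\|\psi-\tilde\psi\|_2^2\le(d+1)n^22^{-n}.\tag{3}$$

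To sample a frequency, choose $\ell$ uniformly in $\{0,\dots,n-1\}$, then $|m|$ uniformly among the integers in $[2^\ell,2^{\ell+1})$, and then a uniform sign. Frequency $m$ has probability at least $1/(2n|m|)$. Dividing its Fourier coefficient by its probability gives $(n^2,1)$-representations of $\tilde\Psi(\theta_j)$ and $\tilde\psi(\theta_j)$. The coefficients are explicit integrals over at most $n$ linear pieces, so this is efficient.

Each coordinate of $\tilde J$ is a sum of $d$ such functions, each multiplied by $1/\sqrt d$ or by $\pm s_c/\sqrt d$. By Lemma D.1, it has an $(n^3,1)$-representation. In particular, $\|\tilde J\|_\infty\le n^3$.

**Expanding the density.** Let $p_\theta(y)=\varphi(y-\eta\tilde J(s,\theta))$ and $\bar p=\mathbb E_\theta\,p_\theta$. Then
$$p_\theta(y)=\varphi(y)\exp(L_y),\qquad L_y=\eta\langle y,\tilde J\rangle-\tfrac12\eta^2\|\tilde J\|^2 .$$
Suppose $\|y\|_\infty\le n$. Since $\eta(d+1)n^4+\tfrac12\eta^2(d+1)n^6\le1/n$, Lemma D.1 gives a $(1/n,2)$-representation of $L_y$. Consequently,
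$$T_y=\sum_{\ell=1}^tL_y^\ell/\ell!$$
has a $(2/n,2t)$-representation, and $|\exp(L_y)-1-T_y|\le n^{-t}$. Define
$$\Gamma_y=\frac{\varphi(y)}{\bar\varphi(y)}\,\big(T_y-\mathbb E_\theta T_y\big)\quad\text{if }\|y\|_\infty\le n,\qquad \Gamma_y=0\quad\text{otherwise}.$$
We have $\varphi/\bar\varphi\le(1+\eta^2)^{(d+1)/2}\le2$. Property 1 now follows from the centering rule of Lemma D.1. It implies $|\Gamma_y|\le1/2$ and $\mathbb E_\theta\Gamma_y=0$, so $\mathcal P'_s$ is a probability distribution.

**Bounding the error.** For $\|y\|_\infty\le n$, the Taylor bound gives $|p_\theta-\bar p-\bar\varphi\,\Gamma_y|\le2n^{-t}\varphi$. Hence, for every $\theta$,
$$\int\big|p_\theta-\bar\varphi(1+\Gamma_y)\big|\,dy\ \le\ \|\bar p-\bar\varphi\|_1+2n^{-t}+\int_{\|y\|_\infty>n}(p_\theta+\bar\varphi)\,dy.\tag{4}$$
The last term is exponentially small, because $\eta\|\tilde J\|_\infty\le1$.

Finally, we use $\|\varphi(\cdot-v)-\varphi(\cdot-v')\|_1\le\|v-v'\|$. Together with (3), it shows that replacing $J$ by $\tilde J$ changes $\mathcal P_s$ by an exponentially small amount in total variation. The same holds for its $y$-marginal, so $\|\bar p-\bar\varphi\|_1$ is negligible by Proposition 3.3. Averaging (4) over $\theta$ proves property 2. ∎

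The second lemma embeds an LWE phase in any one term of the representation.

**Lemma C.2.** *There is an efficient randomized procedure that takes $v\in\mathbb T^n$, $A\subseteq\mathbb F$, and $\mathbf k\in\mathbb Z^d$ with between $1$ and $\sqrt n/2$ nonzero entries, and outputs $z\in\mathbb T^d$ such that*
$$\chi_A(s)\,e(\langle \mathbf k,HD_sz\rangle)=i^{-|A|}e(\langle v,s\rangle)\quad\text{for every }s\in\{\pm1\}^{\mathbb F}.\tag{5}$$
*For fixed $A$ and $\mathbf k$, if $v$ is uniform then $z$ is uniform.*

*Proof.* Let $m_c\in\mathbb Z^n$ be block $c$ of $H^\top\mathbf k$. By Proposition 3.2, we can choose an index $u_c$ with $m_{c,u_c}\ne0$. Draw a uniform $z^0\in\mathbb T^d$, and define $r_c\in[0,1)$ by
$$r_c\equiv v_c-\tfrac14\mathbf 1[c\in A]-\langle m_c,z^0_c\rangle\pmod 1 .$$
Obtain $z$ from $z^0$ by adding $r_c/m_{c,u_c}$ to coordinate $(c,u_c)$, for each $c$. Then
$$\langle m_c,z_c\rangle\equiv v_c-\tfrac14\mathbf 1[c\in A]\pmod 1.$$
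Equation (5) follows, since $\langle \mathbf k,HD_sz\rangle=\sum_cs_c\langle m_c,z_c\rangle$ and $e(-s_c/4)=i^{-1}s_c$.

If $v$ is uniform, then $(r_c)_c$ is uniform given $z^0$, and hence independent of $z^0$. Thus $z$ is an independent translate of a uniform point, so it is uniform. ∎

**Theorem 3.1 (Restated).** $\mathcal P_s\approx\mathcal Q$.

*Proof.* By Lemma C.1, it suffices to prove $\mathcal P'_s\approx\mathcal Q$.

**Computational indistinguishability.** Each challenge sample from Assumption 1 is used for one trial of the following procedure.

1. Convert the sample into a pair $(v,\zeta)$ by Lemma D.2. Let $\rho\ge1/2$ be the constant of that lemma.
2. Independently draw $y\sim\bar\varphi$, and then draw $(C,A,\mathbf k)$ from the representation of $\Gamma_y$.
3. If $\mathbf k\ne0$, generate $z$ from $(v,A,\mathbf k)$ by Lemma C.2, which applies because $2t\le\sqrt n/2$. If $\mathbf k=0$, draw $z$ uniformly.
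4. Put $X=\rho^{-1}\,\mathrm{Re}\big(C\,i^{-|A|}\zeta\big)\in[-1,1]$. Output $(z,y)$ with probability $(1+X)/2$, and otherwise output nothing.

In both cases of the challenge, $v$ is uniform. Thus, before the acceptance step, $z$ is uniform and independent of $(y,C,A,\mathbf k)$, and $(z,y)$ has law $\mathcal Q$.

Suppose the challenge is uniform. Then $\mathbb E[\zeta\mid v]=0$, and steps 2 and 3 use the sample only through $v$. Hence $\mathbb E[X\mid z,y]=0$, and accepted pairs have law $\mathcal Q$.

Suppose instead that the challenge is LWE with key $s'$, and put $s=2s'-\mathbf 1$. Then $\mathbb E[\zeta\mid v]=\rho\,e(\langle v,s\rangle)$. By (5), and because $C=0$ when $\mathbf k=0$,
$$\mathbb E[X\mid z,y,C,A,\mathbf k]=\mathrm{Re}\big(C\,\chi_A(s)\,e(\langle \mathbf k,HD_sz\rangle)\big).$$
Since $z$ is independent of $(y,C,A,\mathbf k)$, averaging over the triple gives $\mathbb E[X\mid z,y]=\Gamma_y(s,HD_sz)$. Accepted pairs therefore have law $\mathcal P'_s$.

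In either case, the trials are independent given the key, and each succeeds with probability exactly $1/2$. So $nm$ trials produce $m$ samples, except with probability at most $m2^{-n}$. A distinguisher between $\mathcal P'_s$ and $\mathcal Q$ would thus contradict Assumption 1.

**SQ-indistinguishability.** Fix $g$ with $|g|\le1$. Run steps 2 and 3 with a uniform $v$, and define
$$W(v)=\mathbb E\big[g(z,y)\,C\,i^{-|A|}\mid v\big].$$
This function does not depend on $s$, and $|W|\le1/2$. By (5),
$$\mathbb E_{\mathcal P'_s}g-\mathbb E_{\mathcal Q}g=\mathbb E_{\mathcal Q}\big[g(z,y)\,\Gamma_y(s,HD_sz)\big]=\int_{\mathbb T^n}W(v)\,e(\langle v,s\rangle)\,dv .$$
The $2^n$ keys index distinct Fourier coefficients of $W$. By Bessel's inequality and Cauchy–Schwarz, their mean absolute value is at most $2^{-n/2}$. ∎

### C.2 Proof of Theorem 3.2

**Amplification.** Put $N=2(b+2n)\eta^{-2}$ and $\sigma_r=(1+\eta^2)^{(r-N)/2}$ for $0\le r\le N$. Then $\sigma_N=1$. Since $1+\eta^2\ge2^{\eta^2}$, we also have $\sigma_0\le2^{-b-2n}$.

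Draw independent keys $s_1,\dots,s_N$, and let $\mathcal H_r$ be the law of
$$\Big(z,\ \ \sigma_r\xi+\sum_{l>r}\eta\,\sigma_{l-1}J_{s_l}(z)\Big).$$
For $1\le r\le N$, consider the map
$$(z,y)\mapsto\Big(z,\ \ \sigma_{r-1}y+\sum_{l>r}\eta\,\sigma_{l-1}J_{s_l}(z)\Big).$$
It is efficiently computable from keys that are independent of $s_r$. It sends $\mathcal P_{s_r}$ to $\mathcal H_{r-1}$, and it sends $\mathcal Q$ to $\mathcal H_r$.

A circuit that distinguishes $\mathcal H_0$ from $\mathcal H_N$ with advantage $\epsilon$ therefore yields one that distinguishes $\mathcal P_s$ from $\mathcal Q$ with advantage $\epsilon/N$. Likewise, by conditioning on the later keys, the SQ quantity in Definition 2 for $(\mathcal H_0,\mathcal H_N)$ is at most $N$ times that for $(\mathcal P_s,\mathcal Q)$. Since $N$ is polynomial, Theorem 3.1 gives $\mathcal H_0\approx\mathcal H_N$.

**Gaussian inputs.** Let $\kappa=n\Lambda\in[1,d]$ and
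$$F(x)=\sum_{l=1}^N\eta\,\sigma_{l-1}G_{s_l}(nx).$$
Then $(F(x),\nabla F(x)/\kappa)=\sum_l\eta\,\sigma_{l-1}J_{s_l}(nx\bmod1)$ almost everywhere.

For $x\sim N(0,I_d)$, each coordinate of $nx\bmod1$ has Fourier coefficients $\exp(-2\pi^2n^2m^2)$. So $nx\bmod1$ is exponentially close to uniform in total variation. Given $z$, we can efficiently draw $x$ from the Gaussian conditioned on $nx\equiv z$, since this is a product of one-dimensional discrete Gaussians.

Apply this sampling step to $\mathcal H_0$ and $\mathcal H_N$, and multiply the last $d$ label coordinates by $\kappa$. We obtain
$$\big(x,\ F(x)+\sigma_0\xi_0,\ \nabla F(x)+\kappa\sigma_0\xi'\big)\ \approx\ \big(x,\ \xi_0,\ \kappa\xi'\big),\qquad x\sim N(0,I_d).\tag{6}$$

**Removing the noise.** Let $\delta=2^{-b-n}$. Call a label *bad* if one of its coordinates is within $\delta$ of $2^{-b}\mathbb Z$.

A Gaussian density of variance at least one is unimodal and bounded by one. Its sum over any translate of $2^{-b}\mathbb Z$ is therefore at most $2^b+1$. On the right of (6), a label is thus bad with probability at most
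$$(d+1)\cdot2\delta(2^b+1)\le4(d+1)2^{-n}.$$
By the SQ part of (6), a label on the left is also bad with negligible probability, on average over the keys.

Since $\kappa\sigma_0\le d\,2^{-n}\delta$, every coordinate of the added noise is smaller than $\delta$ in absolute value, except with negligible probability. When this holds and the noisy label is not bad, the noisy and noiseless labels have the same truncation. Truncating both sides of (6) therefore gives $\mathcal S_b(F)\approx\mathcal N_{b,\kappa}$.

**A finite ReLU network.** The function $F$ is a sum of $Nd$ ridge functions $R(\langle w,x\rangle)$. Here $w$ is a row of $HD_{s_l}/\sqrt d$, which is a unit vector, and
$$R(u)=\frac{\eta\,\sigma_{l-1}}{\sqrt d}\,\Psi(n^2u).$$
Replace each $R$ by zero outside $[-n,n]$, and call the resulting sum $f$.

Since $R(\pm n)=0$, each modified function is continuous and piecewise linear, with $O(n^4)$ breakpoints in $[-\sqrt d,\sqrt d]$. It is a sum of one ReLU per breakpoint, with output weight equal to the change of slope there. Slopes have magnitude at most $\eta\kappa n$, so these weights have magnitude at most $2\eta\kappa n\le1$. Thus $f\in\mathcal F_{d,k}$ with
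$$k=O(Ndn^4)=O(b\,d^{11}).$$
The functions $f$ and $F$ agree near $x$ unless $|\langle w,x\rangle|\ge n$ for one of the $Nd$ directions. This has probability at most $2Nd\,e^{-n^2/2}$. Hence $\mathcal S_b(f)\approx\mathcal N_{b,\kappa}$. ∎

### C.3 Proof of Corollary 3.1

Given one more sample than the circuit needs, withhold the label $(y_0,y')$ of the last sample and use its input as $x$. Consider the two efficient tests
$$|h-y_0|\le\tfrac12+2^{-b},\qquad \langle w,y'\rangle\ge-\sqrt d\,2^{-b}.$$
Under $\mathcal S_b(f)$, each event in the corollary implies that the corresponding test accepts.

Under $\mathcal N_{b,\kappa}$, the withheld label is independent of $(h,w)$. An interval of length one has standard Gaussian measure less than $0.39$. So the tests accept with probabilities at most $0.39$ and $1/2$, up to exponentially small terms. Theorem 3.2 transfers both bounds to $\mathcal S_b(f)$.

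Finally, suppose a learner solved the Problem of Interest. By Markov's inequality, it would achieve $|h(x)-f(x)|\le1/2$ with probability at least $\frac23(1-0.04)=0.64$. This contradicts the first bound. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Operations on Representations).** *Suppose that polynomially many functions $P_j$ have $(M_j,r_j)$-representations. Then:*

1. *$\sum_j\lambda_jP_j$ has a $\big(\sum_j|\lambda_j|M_j,\ \max_jr_j\big)$-representation.*
2. *$\prod_jP_j$ has a $\big(\prod_jM_j,\ \sum_jr_j\big)$-representation.*
3. *$P_1-\mathbb E_\theta P_1$ has an $(M_1,r_1)$-representation in which $C=0$ whenever $\mathbf k=0$.*

*Proof.* For the sum, choose $j$ with probability $\pi_j$ proportional to $|\lambda_j|M_j$, sample its triple, and multiply $C$ by $\lambda_j/\pi_j$.

For the product, sample the triples independently. Multiply the coefficients, take the symmetric difference of the sets, and add the frequencies.

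For centering, set $C$ to zero when $\mathbf k=0$. These are exactly the terms that survive averaging over $\theta$. ∎

**Lemma D.2 (LWE on the Torus).** *There are a number $\rho\in[1/2,1]$, independent of the key, and an efficient randomized map from samples $(\mathbf a,a_0)\in\mathbb Z_q^{n+1}$ to pairs $(v,\zeta)\in\mathbb T^n\times\mathbb C$ with $|\zeta|=1$, such that:*

1. *For a uniform sample, $v$ is uniform and $\mathbb E[\zeta\mid v]=0$.*
2. *For an LWE sample with key $s'$, $v$ is uniform and $\mathbb E[\zeta\mid v]=\rho\,e(\langle v,s\rangle)$, where $s=2s'-\mathbf 1$.*

*Proof.* Draw independent $\omega_c$ from the Fejér density $2\sin^2(\pi\omega/2)/(\pi\omega)^2$. Its Fourier transform is $\mathbb E\,e(-\lambda\omega_c)=\max\{0,1-2|\lambda|\}$. Set
$$v_c=\frac{a_c+\omega_c}{q}\bmod1,\qquad \zeta=e\Big(\frac{2a_0-\sum_ca_c}{q}\Big),$$
where $a_c$ are the entries of $\mathbf a$. For $j\in\{-1,0,1\}$ and $m\in\mathbb Z$,
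$$\mathbb E\big[e(ja_c/q)\,e(-mv_c)\big]=\mathbf 1[m\equiv j\bmod q]\,\max\{0,1-2|m|/q\}=\mathbf 1[m=j]\,(1-2|j|/q).$$
The case $j=0$ shows that $v_c$ is uniform. The cases $j=\pm1$ then show that
$$\mathbb E[e(ja_c/q)\mid v_c]=(1-2/q)\,e(jv_c).$$
The pairs $(a_c,v_c)$ are independent across $c$.

For a uniform sample, $a_0$ is independent of $(\mathbf a,v)$ and $\mathbb E\,e(2a_0/q)=0$. This proves the first claim.

For an LWE sample, $\zeta=e(\langle \mathbf a,s\rangle/q)\,e(2\nu/q)$. The second claim therefore holds with
$$\rho=(1-2/q)^n\,\mathbb E\cos(4\pi\nu/q)\ \ge\ \Big(1-\frac{2n}q\Big)\Big(1-\frac{8\pi^2\,\mathbb E\nu^2}{q^2}\Big)\ \ge\ \frac12 .\qquad∎$$
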